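# The Best Deterministic Order for Gauss-Seidel Minimization of Ill-Conditioned Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gauss-Seidel method that minimizes a cost exactly over one of $m$ blocks of variables at a time. The cost is strongly convex with modulus $\mu$ and has curvature at most 1 in each block. Random selection halves the expected error in $O(m/\mu)$ block minimizations. For small $\mu$ and unrestricted block dimensions, we determine up to absolute constants how many are needed by the best deterministic rule that selects blocks using past iterates and their costs. For unconstrained quadratic costs the answer is $m/\mu$, provided $\mu\le m^{-O(\log\log m)}$. It is $m^2/\mu$ when the curvature is dominated by one matrix whose diagonal blocks have norm at most 1, and it is $m^3/\mu$ in general, both provided $\mu\le 10^{-6}m^{-12}$. Each value is attained by an explicit periodic order that is independent of the cost. For given block dimensions, we also prove that some order of polynomial period matches the randomized rate, up to a constant in the exponent, on every unconstrained positive definite quadratic.

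KEY WORDS: convex programming, decomposition, coordinate descent, essentially cyclic order, derandomization.

## 1. Introduction

A convex program over a product of $m$ sets can be solved through subproblems that each involve one block of variables. Tseng [Tse89] gave a general algorithm of this kind in two versions. The Jacobi version, which extends a method of Feijoo and Meyer [FeM88], solves $m$ subproblems at once and then performs a line search. The Gauss-Seidel version solves them one at a time, in any *essentially cyclic* order, meaning that for some $T$ every block occurs in every $T$ consecutive iterations. Tseng expected the second version to be faster. This raises the question of how fast it is when the order is chosen as well as possible.

Rates are known for random selection [LeL10], [Nes12], [RiT14] and for the cyclic order [BeT13], [HWR17]. Reordering by permutations was studied by Oswald and Zhou [OsZ17], and Li and Sun [LiS26] recently proved that, with gradient steps, fresh random permutations match independent sampling. On the deterministic side, Sun and Ye [SuY21] found quadratics on which every fixed permutation is slower than random selection by a factor of order $m^2$. They asked whether every deterministic version has a large gap. Xiao, Xiao and Sun [XXS19] showed that two symmetrized versions have the same gap.

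We answer this question for exact block minimization on ill-conditioned problems. The answer depends on the class of costs. The table gives, up to absolute constants, the worst-case number of block minimizations needed to halve the error. It assumes that $\mu$ is small, that block dimensions are unrestricted, and that a deterministic rule sees only past iterates and their costs (see Proposition 6).

| Costs | Random | Jacobi with line search | Cyclic | **Best deterministic rule** |
|---|---|---|---|---|
| Unconstrained quadratic | $m/\mu$ | $m^2/\mu$ | $m^3/\mu$ | $m/\mu$ |
| Curvature dominated by one matrix | $m/\mu$ | $m^2/\mu$ | $m^3/\mu$ | $m^2/\mu$ |
| Curvature bounded in each block | $m/\mu$ | $m^2/\mu$ | $m^3/\mu$ | $m^3/\mu$ |

The last column is our contribution. In the worst case, the best deterministic Gauss-Seidel method is $m$ times faster than the Jacobi method on the first class, equally fast on the second, and $m$ times slower on the third.

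The proofs borrow several tools. Lemma 2 is the easy half of the identity of Xu and Zikatanov [XuZ02]. We obtain limited independence from polynomials as in [Jof74], and we turn a random string into a universal one by a union bound, in the spirit of [Adl78]. The lower bounds use a resisting oracle [NeY83], which has also been used to separate deterministic from randomized methods for finite sums [WoS16]. Lemma 4 is a variant of smooth convex interpolation [THG17], [ALM18].

In §2 we state the algorithm and recall the benchmarks. We construct orders for the first two classes in §3 and §4, and we prove the matching lower bounds in §5. Applications follow in §6, and extensions and limitations in §7.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and matrices carry the operator norm. We write $\preceq$ for the semidefinite ordering, $\|v\|_M^2=\langle v,Mv\rangle$, and $\mathbf E$ for expectation. The matrix $U_i$ is the orthogonal projection onto the $i$th block of coordinates.

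## 2. A Gauss-Seidel Algorithm and Its Benchmarks

Let $m\ge2$, let $X_i\subseteq\Re^{n_i}$ be nonempty closed convex sets, and let $n=\sum_i n_i$. For a differentiable $f:\Re^n\to\Re$ we study the problem

$$\text{Minimize } f(x)\quad\text{subject to } x\in X=X_1\times\dots\times X_m. \tag{2.1}$$

Write $R_f(x,d)=f(x+d)-f(x)-\langle\nabla f(x),d\rangle$ and fix $\mu\in(0,1]$. The first of the following assumptions is always in force.

**Assumption A:**

(a) $R_f(x,d)\ge\mu\|d\|^2/2$ for all $x,d$.

(b) $R_f(x,d)\le\|d\|^2/2$ for all $x$ and all $d$ supported in a single block.

**Assumption B:** There is a symmetric $M\succeq0$ with diagonal blocks $M_{ii}\preceq I$ such that $R_f(x,d)\le\|d\|_M^2/2$ for all $x,d$.

**Assumption C:** $f$ is quadratic and $X=\Re^n$.

Assumption C implies Assumption B, with $M$ the Hessian. Any $M$ in Assumption B satisfies $M\preceq mI$, since $\|d\|_M\le\sum_i\|U_id\|$. Let $x^*$ be the solution of (2.1). We call $e(x)=f(x)-f(x^*)$ the *error*.

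**GS Algorithm:**

*Iter. 0.* Start from $x^0\in X$.

*Iter. r.* Select an index $\sigma(r)$. Obtain $x^r$ from $x^{r-1}$ by minimizing $f$ over $X_{\sigma(r)}$ with the other blocks held fixed.

This is the exact minimization case of Tseng's algorithm [Tse89, Example 4]. A *deterministic rule* computes $\sigma(r)$ from $x^0,f(x^0),\dots,x^{r-1},f(x^{r-1})$. It may also depend on $\mu$ and on the dimensions. An *order* is a sequence $\sigma$ fixed in advance.

Let $N_A(m,\mu)$ be the least $N$ for which some deterministic rule guarantees $e(x^N)\le e(x^0)/2$ for all block dimensions, all problems satisfying Assumption A, and all $x^0$. Define $N_B$ and $N_C$ in the same way, adding Assumption B or C.

Put $g^r=\nabla f(x^r)$ and $D_r=f(x^{r-1})-f(x^r)$.

**Lemma 1** For all $r$ and $j$,

$$\mu\|x^r-x^{r-1}\|^2\le2D_r,\qquad\|U_j(g^r-g^{r-1})\|^2\le2D_r.$$

Under Assumption B, also $\langle g^r-g^{r-1},v\rangle^2\le2D_r\|v\|_M^2$ for all $v$.

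Proof: Block optimality gives $\langle g^r,x^{r-1}-x^r\rangle\ge0$, so the first inequality follows from Assumption A(a). The function $f-\langle g^r,\cdot\rangle$ is minimized at $x^r$, and its value at $x^{r-1}$ exceeds the minimum by at most $D_r$. Under Assumption B, evaluating it at $x^{r-1}+\theta v$ gives

$$0\le D_r+\theta\langle g^{r-1}-g^r,v\rangle+\theta^2\|v\|_M^2/2,\qquad\forall\,\theta\in\Re.$$

This proves the third inequality. The same argument with Assumption A(b), and $v$ in block $j$, proves the second. Q.E.D.

The following benchmarks are standard.

**Proposition 1** One iteration with a uniformly random index multiplies the expected error by at most $1-\mu/m$. One Jacobi iteration with exact line search multiplies the error by at most the same factor. In the cyclic order, $e(x^m)\le e(x^0)/(1+\mu/m^2)$.

Proof: Let $T_ix$ be the result of minimizing over block $i$. Compare it with the feasible point $x+\mu U_i(x^*-x)$. By Assumption A,

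$$\sum_i\big(f(x)-f(T_ix)\big)\ge\mu\langle\nabla f(x),x-x^*\rangle-\mu^2\|x-x^*\|^2/2\ge\mu e(x).$$

This proves the first claim. The second follows by convexity, since the stepsize $1/m$ along the Jacobi direction $\sum_i(T_ix-x)$ gives the average of the points $T_ix$.

For the cyclic order, let $D=f(x^0)-f(x^m)$ and $h=\sum_jU_j(g^m-g^j)$. Lemma 1 gives $\|h\|^2\le2m^2D$. Block optimality gives $\langle g^m-h,x^m-x^*\rangle\le0$. Hence

$$e(x^m)\le\langle h,x^m-x^*\rangle-\mu\|x^m-x^*\|^2/2\le m^2D/\mu.$$

Q.E.D.

For small $\mu$, the Jacobi and cyclic bounds are sharp up to constants for the Hessian with unit diagonal and off-diagonal entries $1-\mu$. The first case is the classical rate of steepest descent [Lue84], and the second is proved in [SuY21].

Our explicit orders assume that $m$ is a power of 2. [Otherwise add fewer than $m$ unconstrained scalar blocks with separate costs $x_i^2/2$, start them at 0, and delete their indices from the order. This changes only the constants.]

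## 3. Quadratic Costs

In this section Assumption C holds and $H$ is the Hessian. Put $y^r=H^{1/2}(x^r-x^*)$. Let $V_i$ be the range of $H^{1/2}U_i$, and let $\Pi_i$ be the orthogonal projection onto $V_i$. Then

$$e(x^r)=\|y^r\|^2/2,\qquad y^r=(I-\Pi_{\sigma(r)})y^{r-1}.$$

Assumption A(b) gives $\|H^{1/2}U_i\|\le1$, so $\Pi_i\succeq H^{1/2}U_iH^{1/2}$. The matrix $\Gamma=\sum_i\Pi_i$ therefore satisfies

$$\mu I\preceq\Gamma\preceq mI,\qquad\langle u,\Gamma^{-1}u\rangle\le\|u\|^2\quad\forall\,u\in V_i. \tag{3.1}$$

[The last inequality holds because $\Pi_i\preceq\Gamma$ implies $\|\Gamma^{-1/2}\Pi_i\|\le1$.]

Our order interleaves the cyclic order with the values of polynomials.

**Polynomial order of level $k\ge1$:** Let $q$ be the least power of 2 with $q\ge20km^2$. Fix an enumeration of the nonzero elements of the field $\mathbb F_q$, and a map $\pi:\mathbb F_q\to\{1,\dots,m\}$ whose fibers have equal size. At even times, let $\sigma(2j)\equiv j \pmod m$. At odd times, read the following list periodically: for each polynomial $p$ over $\mathbb F_q$ of degree at most $2k+2$, write the string $(\pi(p(\alpha)))_{\alpha\ne0}$ down $m$ times in succession.

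This order is essentially cyclic with $T=2m$. It has period $P=2m(q-1)q^{2k+3}$.

Consider $L$ consecutive iterations, with indices $i_1,\dots,i_L$ and iterates relabeled $y^0,\dots,y^L$. A *cancellation* of a vector $z$ is a sequence $z=z_0,z_1,\dots,z_L=0$ with $z_{t-1}-z_t\in V_{i_t}$. Its *price* is $\sum_t\|\Pi_{i_t}z_{t-1}\|^2$.

**Lemma 2** If $z$ has a cancellation of price $c$, then $\langle z,y^0\rangle^2\le c\,(\|y^0\|^2-\|y^L\|^2)$.

Proof: Since $y^t\perp V_{i_t}$ and $y^{t-1}-y^t\in V_{i_t}$,

$$\langle z_{t-1},y^{t-1}\rangle-\langle z_t,y^t\rangle=\langle\Pi_{i_t}z_{t-1},\,y^{t-1}-y^t\rangle.$$

Sum over $t$, apply the Cauchy-Schwarz inequality, and use $\|y^{t-1}-y^t\|^2=\|y^{t-1}\|^2-\|y^t\|^2$. Q.E.D.

We first build cheap cancellations for random indices. Let $\beta$ and the $i_t$ with $t$ odd be independent and uniform on $\{1,\dots,m\}$, and let $i_{2j}\equiv j+\beta\pmod m$. A *scheme of type* $(a,b,L,d)$ is a family of random matrices $Z_{s,t}$, $0\le s\le t$, with the following properties.

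(i) $Z_{s,s}=I$, and $Z_{s,t}=0$ for $t\ge s+L$. For $t>s$, the range of $Z_{s,t-1}-Z_{s,t}$ lies in $V_{i_t}$.

(ii) $Z_{s,t}$ is a finite sum of terms, each a function of $\beta$ and of at most $d$ indices $i_u$ with $u$ odd and $s<u\le t$.

(iii) For all $s$ and $z$,
$$\mathbf E\sum_{t>s}\|\Pi_{i_t}Z_{s,t-1}z\|^2\le a\|z\|^2+b\langle z,\Gamma^{-1}z\rangle.$$

The next lemma lets us replace $a+b$ by roughly its square root while raising $d$ by only one.

**Lemma 3**

(a) There is a scheme of type $(0,2m^2,2m,0)$.

(b) Suppose there is a scheme of type $(a,b,L,d)$ with $a,b\ge 0$ and $a+b\le C$. Then for every integer $R\ge1$ there is one of type $(4R+C/R,\ C/R,\ L+2mR,\ d+1)$.

Proof: (a) Write $z=\sum_iu_i$ with $u_i=\Pi_i\Gamma^{-1}z$, so that $\sum_i\|u_i\|^2=\langle z,\Gamma^{-1}z\rangle$. Subtract $u_i$ at the first even time after $s$ at which $i$ occurs. This takes at most $2m$ steps, and every remainder has squared norm at most $m\langle z,\Gamma^{-1}z\rangle$.

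(b) We cancel $z$ in the mean, and use the given scheme $Z$ to cancel the fluctuations. For each eigenvalue $\lambda$ of $\Gamma$, let

$$\tau(\lambda)=\lceil mR/\max\{1,\lambda\}\rceil,\qquad\phi_j(\lambda)=\max\{0,\,1-j/\tau(\lambda)\}.$$

Since $\lambda\le m$, we have

$$\tau(\lambda)\le mR,\qquad\frac{\lambda\tau(\lambda)}{m}\le2R,\qquad\frac{m}{\lambda\tau(\lambda)}\le\frac{1+1/\lambda}{R}. \tag{3.2}$$

Fix $s$ and $z$. Let $j(t)$ be the number of odd times in $(s,t]$, and let $w_t=\phi_{j(t)}(\Gamma)z$. For $t>s$ put

$$v_t=m\Gamma^{-1}(w_{t-1}-w_t),\qquad\xi_t=w_{t-1}-w_t-\Pi_{i_t}v_t.$$

The vectors $w_t$ and $v_t$ are not random. The vector $\xi_t$ vanishes for even $t$. For odd $t$ it depends only on $i_t$ and has mean zero. Define the new scheme by

$$Z'_{s,t}z=w_t+\sum_{s<u\le t}Z_{u,t}\xi_u.$$

Then

$$(Z'_{s,t-1}-Z'_{s,t})z=\Pi_{i_t}v_t+\sum_{s<u<t}(Z_{u,t-1}-Z_{u,t})\xi_u\in V_{i_t}.$$

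Also $w_t=0$ for $t\ge s+2mR$, and $\xi_t=0$ for $t>s+2mR$. This proves (i) and (ii).

For (iii), expand $\|\Pi_{i_t}Z'_{s,t-1}z\|^2$. In each cross term take the earliest factor $\xi_u$. All other factors depend only on $\beta$ and on indices later than $u$, so averaging over $i_u$ gives zero. Moreover, $\xi_u$ is independent of the matrices $\Pi_{i_t}Z_{u,t-1}$ with $t>u$. The expected price is therefore at most

$$\frac1m\sum_{t>s}\langle w_{t-1},\Gamma w_{t-1}\rangle+\sum_{u>s}\mathbf E\big[a\|\xi_u\|^2+b\langle\xi_u,\Gamma^{-1}\xi_u\rangle\big].$$

Since $j(t)$ takes each value at most twice, (3.2) bounds the first sum by $4R\|z\|^2$. A variance is at most the corresponding second moment, so by (3.1) the $u$th term of the second sum is at most

$$C\,\mathbf E\|\Pi_{i_u}v_u\|^2=Cm\,\langle w_{u-1}-w_u,\Gamma^{-1}(w_{u-1}-w_u)\rangle.$$

Finally, $\sum_{j\ge1}(\phi_{j-1}(\lambda)-\phi_j(\lambda))^2=1/\tau(\lambda)$. By (3.2), the second sum is at most $(C/R)(\|z\|^2+\langle z,\Gamma^{-1}z\rangle)$. Q.E.D.

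**Proposition 2** Let Assumption C hold, and let $m$ be a power of 2. Use the polynomial order of level $k$, with period $P$. If $\mu\le P^{-2}$, then for all block dimensions

$$e(x^P)\le\Big(1-\frac{P\mu}{3072\,m^{1+2^{1-k}}}\Big)e(x^0).$$

Proof: Let $C_j=64m^{2^{1-j}}$. The scheme of Lemma 3(a) has $a+b\le C_0$. If $a+b\le C_j$, then Lemma 3(b) with $R=\lceil\sqrt{C_j}\rceil\le8m$ gives a scheme with

$$a+b\le6\sqrt{C_j}+4\le8\sqrt{C_j}=C_{j+1}.$$

After $k$ such steps we have $a+b\le C_k$, $L\le2m+16km^2$ and $d=k$. Apply Lemma 3(b) once more, with $R=K:=q/(2m)$. The result has $d=k+1$ and $L\le2m+16km^2+q\le2(q-1)$. Since $K^2\mu\le1$, it cancels any $z$ at an expected price of at most

$$\Big(4K+\frac{C_k}K+\frac{C_k}{K\mu}\Big)\|z\|^2\le\frac{3C_k}{K\mu}\|z\|^2. \tag{3.3}$$

By (ii), the price is a sum of terms that each depend on $\beta$ and on at most $2k+3$ indices at odd times.

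Now split one period into $W=mq^{2k+3}$ windows of length $2(q-1)$. Since $q-1\equiv-1\pmod m$, the windows realize every pair consisting of a polynomial and a shift $\beta$ exactly once. The values of a uniformly random polynomial of degree at most $2k+2$ at any $2k+3$ distinct points are independent and uniform. Hence (3.3) also bounds the average price over the windows.

Let $z=y^0\ne0$ and $D=\|y^0\|^2-\|y^P\|^2$. If $D\ge\|z\|^2/(4P)$, the claim follows from $\mu\le P^{-2}$. Otherwise $\|y^t-z\|\le\sqrt{PD}\le\|z\|/2$ throughout the period, so $\langle z,y^t\rangle\ge\|z\|^2/2$. Apply Lemma 2 in every window with this same $z$, take square roots, and sum. The Cauchy-Schwarz inequality gives

$$\frac{W\|z\|^2}2\le\Big(W\frac{3C_k}{K\mu}\|z\|^2\Big)^{1/2}D^{1/2}.$$

Since $WK\ge P/(4m)$, we obtain $D\ge P\mu\|z\|^2/(48mC_k)$. Q.E.D.

For $k=1+\lceil\log_2\log_2m\rceil$ we have $m^{2^{1-k}}\le2$ and $P=m^{O(\log\log m)}$. Thus, when $\mu\le P^{-2}$, the error halves in $O(m/\mu)$ iterations. For fixed $k$ the period is polynomial in $m$, and the loss relative to random selection is $O(m^{2^{1-k}})$.

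If the order may depend on the dimensions and need not be explicit, a polynomial period suffices and the restriction on $\mu$ disappears.

**Proposition 3** For any $m$ and any block dimensions with sum $n$, there is an order with $\sigma(2j)\equiv j\pmod m$ and period $P=O(mn^4\log^3n)$ that has the following property. For every $\mu\in(0,1]$ and every problem of these dimensions satisfying Assumptions A and C,

$$e(x^P)\le\exp\big(-\mu P/(224m)\big)\,e(x^0).$$

Proof: A change of variables within each block makes $H_{ii}=I$. It preserves the errors and does not decrease the least eigenvalue of $H$, which we now take to be $\mu$. Then

$$g^t=(I-HU_{\sigma(t)})g^{t-1},\qquad D_t=\|U_{\sigma(t)}g^{t-1}\|^2/2,\qquad2\mu e(x^t)\le\|g^t\|^2\le2m\,e(x^t).$$

For a string of $t\ge1$ indices, write $g^t=G(H)g^0$. Let $\Delta=x^t-x^0$ and $S=\sum_{r\le t}\|x^r-x^{r-1}\|^2$. Since $f(x^t)-f(x^0)=-S/2$,

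$$\langle\Delta,H\Delta\rangle=-2\langle g^0,\Delta\rangle-S\le2\|g^0\|\sqrt{tS}-S\le t\|g^0\|^2.$$

As $g^t=g^0+H\Delta$, this gives the first of the following bounds. The second follows by telescoping:

$$\|G(H)\|\le2\sqrt{mt},\qquad\|G(H)-G(H')\|\le4mt^2\|H-H'\|. \tag{3.4}$$

Choose an integer $K=O(n^2\log n)$ such that $K>64n^2\ln\ell$, where $\ell=2mK$. Put $\varepsilon=\ell^{-7}$. By the usual volume bound, every set of matrices normalized as above contains an $\varepsilon$-net of at most $(3m/\varepsilon)^{n^2}\le\ell^{8n^2}<\exp(K/8)$ points. So does the unit sphere of $\Re^n$. We draw the indices at odd times independently and uniformly, and construct two strings.

*A string for $\mu\le1/K$.* For a fixed pair $(H,g^0)$, let $\eta_t=\|U_{\sigma(t)}g^{t-1}\|^2/\|g^{t-1}\|^2$, with $\eta_t=1/m$ if $g^{t-1}=0$. Then $0\le\eta_t\le1$ and $e(x^t)\le(1-\mu\eta_t)e(x^{t-1})$. At odd times $\eta_t$ has conditional mean $1/m$, so $\exp(-\eta_t)$ has conditional mean at most $\exp(-1/(2m))$. By Markov's inequality, $\sum_{t\le\ell}\eta_t\le K/4$ with probability at most $\exp(-K/4)$. Hence some string $\omega_1$ of length $\ell$ has $\sum_t\eta_t>K/4$ for all pairs from the two nets.

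Use $\omega_1$ on an arbitrary pair, scaled so that $\|g^0\|=1$. By (3.4), its gradients are within $2\ell^{-4}$ of those of a net pair.

If $\|g^t\|>1/\ell$ for all $t\le\ell$, the corresponding values of $\eta_t$ differ by at most $8\ell^{-3}$. Then $\sum_t\eta_t\ge K/8$.

Otherwise $e(x^\ell)\le1/(2\mu\ell^2)$. Each block of the gradient vanishes at some time in $[1,2m]$, so Lemma 1 gives $1=\|g^0\|^2\le4m^2(e(x^0)-e(x^\ell))$. Thus $e(x^0)\ge(1+2\mu K^2)e(x^\ell)$.

In both cases $\omega_1$ multiplies the error by at most $\exp(-\mu K/8)$ when $\mu\le1/K$.

*A string for $\mu\ge1/K$.* Let $H'$ belong to an $\varepsilon$-net of the matrices with least eigenvalue at least $1/K$, and let $\mu'$ be its least eigenvalue. Put $J=\lceil6\ln\ell/\mu'\rceil$, so that $J\le7\ln\ell/\mu'\le K^2$. Consider a random segment of length $2mJ$. Applying Proposition 1 with $g^0$ running over an orthonormal basis gives

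$$\mathbf E\|G(H')\|^2\le nmK\exp(-\mu'J)\le\ell^{-4}/4.$$

So with probability at least $3/4$ the segment is *good*, meaning that $\|G(H')\|\le\ell^{-2}$. If $\|H-H'\|\le\varepsilon$ and $\mu\ge1/K$, then (3.4) gives $\|G(H)\|\le2\ell^{-2}$ on a good segment. Such a segment multiplies the error for $H$ by at most $4mK\ell^{-4}\le1/\ell\le\exp(-\mu'J/7)$.

Let $K'=K\lceil7K\ln\ell\rceil$. A string of length $2mK'$ contains $\lfloor K'/J\rfloor\ge K$ disjoint segments. By Hoeffding's inequality, fewer than half are good with probability at most $\exp(-K/8)$. Hence some string $\omega_2$ of this length has at least half of its segments good for every net point. Since $\mu'\ge\mu/2$, it multiplies the error by at most $\exp(-\mu K'/56)$ whenever $\mu\ge1/K$.

Take as period $\omega_2$ followed by $K'/K$ copies of $\omega_1$. Then $P=4mK'$, and the claim follows because the error never increases. Q.E.D.

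## 4. Costs with a Quadratic Majorant

We now allow constraints and nonquadratic costs, subject to Assumption B.

**Affine order:** Identify the indices with the field $\mathbb F_m$. One period consists of the $W=m(m-1)$ sweeps $(a\alpha+b)_{\alpha\in\mathbb F_m}$ with $a\ne0$ and $b$ arbitrary, where $\alpha$ runs through a fixed enumeration.

This order is essentially cyclic with $T=2m$, and it has period $P=mW$.

**Proposition 4** Let Assumption B hold, let $m$ be a power of 2, and let $\mu\le m^{-4}$. In the affine order,

$$e(x^P)\le e(x^0)\Big/\Big(1+\frac{P\mu}{8m^2}\Big).$$

Proof: Consider sweep $j$. Denote its indices by $i_1,\dots,i_m$, its iterates by $z^1,\dots,z^m$, their gradients by $\gamma^1,\dots,\gamma^m$, and its decrease in cost by $\delta_j$. Put

$$v_j=z^m-x^*,\qquad S_{j,t}=\sum_{u\le t}U_{i_u}-\frac tm I.$$

Block optimality gives $\langle\gamma^t,U_{i_t}v_j\rangle\le0$. Since $S_{j,0}=S_{j,m}=0$, summation by parts yields

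$$\frac1m\sum_{t=1}^m\langle\gamma^t,v_j\rangle\le\sum_{t=1}^{m-1}\langle\gamma^{t+1}-\gamma^t,S_{j,t}v_j\rangle. \tag{4.1}$$

By convexity, Assumption B and Lemma 1,

$$\langle\gamma^t,v_j\rangle=\langle\gamma^t,z^t-x^*\rangle+\langle\gamma^t,z^m-z^t\rangle\ge e(z^m)-\frac m2\|z^m-z^t\|^2\ge e(x^P)-\frac{m\delta_j}\mu.$$

Let $D=f(x^0)-f(x^P)$. Summing (4.1) over $j$ and using Lemma 1, we get

$$We(x^P)\le\frac{mD}\mu+\sqrt{2D}\,\Big(\sum_{j,t}\|S_{j,t}v_j\|_M^2\Big)^{1/2}. \tag{4.2}$$

Split $v_j=v+(v_j-v)$, where $v=x^P-x^*$. In a uniformly chosen sweep, any two distinct indices occupy a uniformly distributed pair of distinct positions. Let $\theta=t/m$. The indicators of membership in $\{i_1,\dots,i_t\}$ therefore have mean $\theta$, variance $\theta(1-\theta)$ and covariances $-\theta(1-\theta)/(m-1)$. Thus

$$\frac1W\sum_j\|S_{j,t}v\|_M^2=\frac{\theta(1-\theta)}{m-1}\Big(m\sum_i\|U_iv\|_M^2-\|v\|_M^2\Big)\le\frac{\|v\|^2}2\le\frac{e(x^P)}\mu.$$

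Each block moves at most $W$ times in a period, so Lemma 1 gives $\|v_j-v\|^2\le2WD/\mu$. Since $\|S_{j,t}\|\le1$ and $M\preceq mI$,

$$\sum_{j,t}\|S_{j,t}(v_j-v)\|_M^2\le2P^2D/\mu.$$

Insert these bounds in (4.2), using the triangle inequality and $P\sqrt\mu\le m$:

$$We(x^P)\le\frac{3mD}\mu+\Big(2We(x^P)\frac{mD}\mu\Big)^{1/2}\le\frac{4mD}\mu+\frac{We(x^P)}2.$$

Hence $D\ge P\mu\,e(x^P)/(8m^2)$. Q.E.D.

## 5. Lower Bounds

We prescribe the iterates and their costs first, and fit a function to them afterwards. The fitting lemma allows a different curvature bound at each point.

**Lemma 4** Let $\mu\le1/8$. Suppose that finitely many triples $(x^t,g^t,f^t)$ and symmetric matrices $M_t\succeq I/4$ satisfy, for all $s$ and $t$,

$$f^s-f^t+\langle g^t,x^t-x^s\rangle\ge\mu\|x^s-x^t\|^2+\|g^s-g^t\|^2_{M_s^{-1}}. \tag{5.1}$$

Then there is a differentiable $f$ with $f(x^t)=f^t$ and $\nabla f(x^t)=g^t$ such that

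$$\mu\|d\|^2\le2R_f(x,d)\le\mu\|d\|^2+\max_s\|d\|_{M_s}^2,\qquad\forall\,x,d.$$

Proof: Put $\gamma^t=g^t-\mu x^t$, and define

$$l_t(x)=f^t-\mu\|x^t\|^2/2+\langle\gamma^t,x-x^t\rangle,\qquad q_t(x)=l_t(x)+\|x-x^t\|^2_{M_t}/2.$$

The minimum of $q_s-l_t$ equals the left side of (5.1) minus

$$\mu\|x^s-x^t\|^2/2+\|\gamma^s-\gamma^t\|^2_{M_s^{-1}}/2.$$

The last term is at most $\|g^s-g^t\|^2_{M_s^{-1}}+4\mu^2\|x^s-x^t\|^2$. So (5.1) implies $l_t\le q_s$ for all $s,t$.

Let $\psi$ be the convex hull of the functions $q_s$. By [Roc70, Theorem 5.6], $\psi(x)$ is the infimum of $\sum_s\theta_sq_s(z_s)$ over all convex combinations $\sum_s\theta_sz_s=x$. We have $l_t\le\psi\le q_t$ for every $t$. Shifting every $z_s$ by $\pm d$ shows that

$$\psi(x+d)+\psi(x-d)-2\psi(x)\le\max_s\|d\|^2_{M_s}.$$

Hence the convex function $\psi$ is differentiable, and $\psi(x+\theta d)-\theta^2\max_s\|d\|^2_{M_s}/2$ is concave in $\theta$. The function $f=\psi+\mu\|\cdot\|^2/2$ has the required properties. Q.E.D.

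In the following construction, the gradient of a block is small just before the block is selected, although the whole gradient is always large.

**Proposition 5** Let $\mu\le10^{-6}m^{-12}$, let $\kappa\in\{1,m\}$, and let $N=\lfloor m^3/(10^6\kappa\mu)\rfloor$. For every deterministic rule there are an unconstrained problem satisfying Assumption A, with blocks of dimension $72\kappa N+1$, and a starting point such that

$$e(x^N)\ge\tfrac23e(x^0)>0.$$

If $\kappa=m$, the problem also satisfies Assumption B with $M=I$.

Proof: *The iterates and their costs.* An iteration that repeats the preceding index changes nothing. We answer it accordingly and do not count it, so we may assume $\sigma(t)\ne\sigma(t-1)$.

Divide the iterations into *rounds*, each ending as soon as every index has occurred in it. Classify the iterations of a round as follows.

- Those before the $4m^5$th are *light*.
- The $4m^5$th is *heavy*, as is each later one whose index is new to the round.
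- The remaining ones are *idle*.

Light and heavy iterations are called *active*. Define a clock by $c_0=0$, with $c_t-c_{t-1}$ equal to $\kappa$, $4m^4$ or $0$ according as $t$ is light, heavy or idle. Let $\ell_i(t)$ be the clock value at the last active selection of $i$ up to time $t$, or 0 if there is none.

A round has at most $m$ heavy iterations, so it advances the clock by at most $8m^6$. Heavy iterations occur only in rounds that have already lasted $4m^5$ iterations. Every complete round contains an active selection of each index. Therefore, with $Y=16m^6$,

$$c_N\le2\kappa N,\qquad0\le c_t-\ell_i(t)\le Y. \tag{5.2}$$

Put $Q=36\kappa N$, $a=80Q/m^2$ and $b=500m^6$. The hypotheses give

$$4\mu a^2/Q\le1/m,\qquad2\mu b^2\le1,\qquad Q\ge12m^4. \tag{5.3}$$

For $0\le\ell\le Q$, let $p_\ell\in\Re^Q$ have its first $\ell$ entries equal to $Q^{-1/2}$ and the others equal to $-Q^{-1/2}$. Then $\langle p_\ell,p_{\ell'}\rangle=1-2|\ell-\ell'|/Q$. Let $u_0,\dots,u_Q$ be an orthonormal basis of $\Re^{Q+1}$. Define

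$$x_i^t=(a\,p_{\ell_i(t)},\ b\,u_{\ell_i(t)}),\qquad\Phi_t=c_t+\frac1m\sum_i\ell_i(t),\qquad f^t=-9\Phi_t.$$

Then $f^0=0$, and $-Q\le f^t\le0$ for $t\le N$.

These data depend only on $\sigma(1),\dots,\sigma(t)$. We can therefore run the rule for $N$ iterations on them before choosing $f$. We then continue the resulting sequence of indices cyclically, so that it is infinite and has no immediate repetition.

*The gradients.* Let $\mathcal I$ consist of 0 and the active times up to $N$. For $t\in\mathcal I$, define weights $\rho_i(t)$ as follows.

- If $t+1$ is active, let $\rho_i(t)=\min\{m,\ \min\{|t-r|:\sigma(r)=i\}\}$.
- If $t+1$ is idle, give weight $m^2$ to the index of the next active iteration and weight 0 to all others.

Put $g_i^t=\rho_i(t)\,(p_{\ell_i(t)},u_{\ell_i(t)})$.

In both cases, the index selected at $t$ has weight 0. So does every index selected after $t$ and before the next active iteration. The index of that next active iteration has weight at least 1. In the first case, distinct indices occur at distinct times, so the weights in increasing order are at least $0,\frac12,1,\dots,\frac{m-1}2$. Thus in both cases

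$$\sum_i\rho_i(t)\ge m^2/8,\qquad\|g^t\|^2\le2m^4. \tag{5.4}$$

If $t$ is light, then $t-1\in\mathcal I$ and the first definition applies at both $t-1$ and $t$. The weights change by at most 1, and the only block that moves has weight 0 at $t$. So each block of $g^t-g^{t-1}$ has squared norm at most 2.

If $\kappa=1$ and $s+1\le N$ is light, let

$$M_s=I/4+(g^{s+1}-g^s)(g^{s+1}-g^s)^T/8.$$

In all other cases let $M_s=I/4$. All diagonal blocks of these matrices are at most $I/2$. Moreover,

$$\|g^s-g^t\|^2_{M_s^{-1}}\le\begin{cases}8\kappa&\text{if }t=s+1\text{ is light},\\32m^4&\text{for all }s,t\in\mathcal I.\end{cases} \tag{5.5}$$

*Verification of (5.1).* For $s,t\in\mathcal I$, put $\Delta_i=|\ell_i(t)-\ell_i(s)|$. Direct calculation gives

$$\langle g^t,x^t-x^s\rangle=\sum_{i:\Delta_i>0}\rho_i(t)\Big(\frac{160\Delta_i}{m^2}+b\Big)\ge0. \tag{5.6}$$

At most $|c_t-c_s|$ blocks have $\Delta_i>0$, so (5.3) gives

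$$\mu\|x^t-x^s\|^2=\mu\sum_{i:\Delta_i>0}\Big(\frac{4a^2\Delta_i}Q+2b^2\Big)\le|\Phi_t-\Phi_s|. \tag{5.7}$$

Suppose first that $s<t$. By (5.7), it suffices to show that $8(c_t-c_s)+\langle g^t,x^t-x^s\rangle$ is at least the bound in (5.5). There are three cases.

- If $t$ is heavy, then $8(c_t-c_s)\ge32m^4$.
- If $t$ is light and $s=t-1$, then $8(c_t-c_s)=8\kappa$.
- If $t$ is light and $s\le t-2$, then $i=\sigma(t-1)$ has $\Delta_i>0$ and $\rho_i(t)=1$. So (5.6) is at least $b\ge32m^4$.

Suppose next that $s>t$. By (5.2), $\Delta_i\ge c_s-c_t-Y$ for all $i$, and $\Phi_s-\Phi_t\le2(c_s-c_t)+Y$. The index of the first active iteration after $t$ has $\Delta_i>0$ and weight at least 1. Hence (5.4) and (5.6) give

$$\langle g^t,x^t-x^s\rangle\ge20(c_s-c_t-Y)+b\ge10(\Phi_s-\Phi_t)+32m^4,$$

where we used $b\ge30Y+32m^4$. Together with (5.5) and (5.7), this is (5.1).

Finally, add the triple $(x^*,g^*,f^*)=(0,0,-3Q)$, with matrix $I/4$. For either ordering of a pair $\{*,t\}$, the right side of (5.1) is at most

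$$\mu m(a^2+b^2)+8m^4\le Q/4+m/2+8m^4\le Q.$$

The two left sides are $f^t-f^*\ge2Q$ and $f^*-f^t+\langle g^t,x^t\rangle\ge-3Q+am^2/8=7Q$. So (5.1) holds for all pairs.

*Conclusion.* Lemma 4 gives a cost satisfying Assumption A. When $\kappa=m$, it also satisfies Assumption B with $M=I$. Its minimum is $-3Q$. For $1\le t\le N$, the point $x^t$ differs from $x^{t-1}$ only in block $\sigma(t)$, and the gradient at $x^t$ vanishes in that block. By strong convexity it is the unique block minimizer. Hence the rule does generate the prescribed iterates. We have $e(x^0)=3Q$, and $e(x^t)\ge2Q$ for all $t\le N$. Q.E.D.

We can now state the main result.

**Proposition 6** For $m\ge2$, with absolute implied constants,

$$N_A(m,\mu)=\Theta(m^3/\mu)\quad\text{and}\quad N_B(m,\mu)=\Theta(m^2/\mu)\qquad\text{if }\mu\le10^{-6}m^{-12}.$$

Furthermore, there is a threshold $\mu_0(m)=m^{-O(\log\log m)}$ such that

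$$N_C(m,\mu)=\Theta(m/\mu)\qquad\text{if }\mu\le\mu_0(m).$$

The three upper bounds are attained by the cyclic, affine and polynomial orders, respectively.

Proof: The upper bounds follow from Propositions 1, 4 and 2. The first two lower bounds are Proposition 5.

For the third, group scalar variables into $p=\lfloor m/2\rfloor$ pairs $(\alpha,\beta)$. Give each pair the cost $(\alpha^2+\beta^2)/2+(1-\mu)\alpha\beta$ and start it at $(1,-(1-\mu))$. A leftover variable has cost $x_m^2/2$ and starts at 0. Each iteration either changes nothing or multiplies the cost of one pair by $(1-\mu)^2$. By Jensen's inequality, $e(x^N)\ge(1-\mu)^{2N/p}e(x^0)$ for every sequence of indices. For $\mu\le1/2$, halving the error therefore takes $\Omega(m/\mu)$ iterations. Q.E.D.

The last example also shows that the bound for random selection is sharp.

## 6. Applications

**Example 1 (Linear Equations)** Apply the scalar Gauss-Seidel method to an $n\times n$ symmetric positive definite system. Let $\mu$ and $\Lambda$ be the extreme eigenvalues of the matrix after it is scaled to have unit diagonal, so that $1\le\Lambda\le n$. Proposition 3 gives one order, depending only on $n$, whose contraction factor per $n$ iterations, averaged over a period, is at most $\exp(-\mu/224)$. The standard guarantee for random selection is $\exp(-\mu)$. Thus the gap of Sun and Ye in the rate of convergence can be closed for all matrices at once.

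The worst-case factor of the Jacobi method with line search is $((\Lambda-\mu)/(\Lambda+\mu))^2$ [Lue84]. This is at least $\exp(-5\mu/\Lambda)$ when $\Lambda\ge2\mu$. On each such matrix, the Gauss-Seidel exponent is therefore at least $\Lambda/1120$ times the worst-case Jacobi exponent.

**Example 2 (Dual Decomposition)** Consider minimizing $\phi(u)$ subject to $Eu\ge b$, as in [Tse89, §4]. Suppose that $\phi$ is strongly convex with modulus 1 and has an $L$-Lipschitz gradient. Suppose also that $E$ has full row rank and consists of $m$ row blocks of norm at most 1. The dual problem minimizes $\phi^*(E^Tx)-\langle b,x\rangle$ over $x\ge0$, where $\phi^*$ is the conjugate of $\phi$. It satisfies Assumptions A and B with $M=EE^T$ and $\mu=\lambda_{\min}(EE^T)/L$. Any smaller modulus is also valid, so by Proposition 4 the affine order halves the dual error in $O(m^2/\mu+m^6)$ iterations.

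**Example 3 (Traffic Assignment)** Let $X_i$ be the set of feasible flows of commodity $i$. Consider the regularized cost $\sum_jf_j(\sum_ix_{ij})+\mu\|x\|^2/2$, where $\mu\le1/2$ and each arc cost $f_j$ is convex on $\Re$ with a $\frac12$-Lipschitz derivative. Assumption B holds with $\|d\|_M^2=\|\sum_id_i\|^2/2+\mu\|d\|^2$. Taking the commodities in the affine order halves the error after $O(m^2/\mu+m^6)$ single commodity problems. The bound for the cyclic order is $O(m^3/\mu)$.

## 7. Extensions

The proof of Proposition 2 uses only orthogonal projections whose sum is at least $\mu I$. It therefore applies to successive projections onto subspaces, and in particular to the block Kaczmarz method for a consistent system, after restriction to the row space.

Proposition 3 also gives a local rate for unconstrained costs that are twice continuously differentiable near $x^*$. By the implicit function theorem, the map $x^0\mapsto x^P$ is differentiable at $x^*$, and its derivative is the corresponding map for the quadratic model. Hence the factor in Proposition 3 holds asymptotically for such costs.

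Several questions remain open. We do not know an explicit order of polynomial period that loses only a constant factor on quadratics. Proposition 5 uses exact minimization and blocks of large dimension, so it does not cover scalar blocks or short gradient steps. Nor does it cover rules, such as the Gauss-Southwell rule, that inspect the whole gradient. Finally, we have not optimized the constants or the thresholds on $\mu$, and we have not determined $N_A$, $N_B$ and $N_C$ above those thresholds.
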